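\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}

\title{Matrix Product Sketching Bounds via Counting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daliri, Freire, Li, and Musco showed that coordinated Priority Sampling of $\frac{2}{\delta\epsilon^2}+1$ rows from each of $\A$ and $\B$ recovers $\A^T\B$ to Frobenius error $\epsilon\|\A\|_F\|\B\|_F$ with probability $1-\delta$. We give a simpler, self-contained proof for the same algorithms and with the same constants. The existing proof shows that the sampling weights are uncorrelated, and then bounds their variances through a separate study of the random sampling threshold. We show that the second part can be dropped. Every sampled row shares a full sketch with exactly $k-1$ others, and this count turns the absence of correlation directly into the variance bound.
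\end{abstract}

\section{Introduction}

Sketching replaces a large matrix with a summary that is cheap to store and transmit. A basic task is to estimate $\A^T\B$ from summaries $\mathcal{S}(\A)$ and $\mathcal{S}(\B)$ of $\A\in\R^{n\times d}$ and $\B\in\R^{n\times m}$. The two summaries may use common random bits, but each must be built without seeing the other matrix. One summary can then be reused in many products.

\subsection{Prior Work}

Random linear maps with $O(1/(\delta\epsilon^2))$ rows solve this problem to error $\epsilon\|\A\|_F\|\B\|_F$ with probability $1-\delta$ \citep{Sarlos}, but they do not preserve sparsity. Row sampling preserves sparsity and is equally accurate \citep{DKM}, but in its classical form it requires both parties to know one data-dependent distribution.

\citet{DFLM} obtained the advantages of both methods, extending a result for inner products \citep{Inner}. They apply Priority Sampling \citep{Ohlsson,DLT} to each matrix with a common hash function. Each row receives a random rank, and the sketch keeps the $k$ rows ranked below a random threshold $\tau$.

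\subsection{Threshold Based Variance Analysis}
\label{sec:existing}

The randomness of $\tau$ is what makes Priority Sampling delicate. For a single list of numbers, the sharp variance bound was first proven by \citet{Szegedy} using explicit integrals, and \citet{Simple} later found a much shorter argument. The simplest proof we know of for matrix products, that of \citet{DFLM}, builds on the latter. After showing that the sampling weights have mean one and are pairwise uncorrelated, it needs three further steps.
\begin{enumerate}
\item Compute a conditional second moment, so as to bound the variance of the $i^\text{th}$ weight in terms of $\E[1/\tau^i]$ for each matrix. Here $\tau^i$ is a threshold that ignores row $i$.
\item Bound $\E[1/\tau]$ by comparing $k/\tau$ with an unbiased estimate of the total mass \citep[Claim 4]{Simple}.
\item Transfer that bound to $\tau^i$ by passing to a new sampling problem, with row $i$ deleted and $k-1$ samples \citep[Claim 5]{Simple}.
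\end{enumerate}

\subsection{Our Results}

We prove the main theorem of \citet{DFLM} without any of these three steps.

\begin{theorem}[Main Result; Theorem 2 of \citealp{DFLM}]
\label{thm:main}
Fix $\epsilon,\delta\in(0,1)$ and an integer $k\geq\frac{2}{\delta\epsilon^2}+1$. For all $\A\in\R^{n\times d}$ and $\B\in\R^{n\times m}$, Algorithm~\ref{alg:sketch} stores at most $k$ rows of each matrix, and the output $\W$ of Algorithm~\ref{alg:estimate} satisfies
\[
\Pr\left[\|\W-\A^T\B\|_F\leq\epsilon\|\A\|_F\|\B\|_F\right]\geq 1-\delta.
\]
\end{theorem}

The idea is as follows. If exactly $k$ of the numbers $u_1,\ldots,u_n$ are non-zero, and those $k$ are equal, then
\begin{equation}
\label{eq:idea}
(k-1)\,u_i^2=\sum_{j\neq i}u_iu_j\qquad\text{for every } i.
\end{equation}
Take $u_j=1/\tau$ for the sampled rows and $u_j=0$ for the rest. The square on the left controls the variance. The right side involves only pairs of \emph{distinct} rows, whose expectations are already controlled because the weights are uncorrelated. So one expectation of \eqref{eq:idea} gives the variance bound, including its factor $1/(k-1)$. The whole proof conditions only once and never estimates $\E[1/\tau]$ or $\E[1/\tau^i]$. The only outside result it uses is Markov's inequality.

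To our knowledge, this use of \eqref{eq:idea} is new. Its closest relative is Step 2 above, which also exploits the fact that $k$ sampled items share one threshold. Our other ingredient, Lemma~\ref{lem:product}, is known, and we include its standard proof. It is due to \citet{DLT} for one sketch and was generalized to other thresholds by \citet{Ting}. The two-sketch cases that we use appear in \citet{DFLM}.

\subsection{Notation and Preliminaries}

\noindent\textbf{Matrices.} We write $\A_i$ and $\B_i$ for the $i^\text{th}$ rows, viewed as column vectors, and put $a_i=\|\A_i\|_2^2$ and $b_i=\|\B_i\|_2^2$. Let $\N=\{i: a_ib_i>0\}$. Then
\[
\A^T\B=\sum_{i\in\N}\A_i\B_i^T\qquad\text{and}\qquad\|\A_i\B_i^T\|_F^2=a_ib_i.
\]

\noindent\textbf{Randomness.} As in \citet{DFLM}, the shared hash values $h(1),\ldots,h(n)$ are independent and uniform on $(0,1)$. We ignore ties among the ranks of a matrix, which have probability zero. Sorted lists are padded at the end with copies of $\infty$, and $1/\infty=0$.

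\section{Analyzing Priority Sampling by Counting Pairs}

Algorithms~\ref{alg:sketch} and~\ref{alg:estimate} restate the method of \citet{DFLM} in our notation.

\begin{algorithm}[H]
\caption{Priority Sampling of $\A$, with hash function $h$ and size $k$}
\label{alg:sketch}
\begin{algorithmic}[1]
\State Give each non-zero row $i$ the rank $h(i)/a_i$.
\State Let $\tau_\A$ be entry $k+1$ of the list of ranks, sorted in increasing order.
\State Let $\I_\A$ be the set of indices whose rank is less than $\tau_\A$.
\State \Return $\mathcal{S}(\A)=\left(\I_\A,\ (\A_i)_{i\in\I_\A},\ \tau_\A\right)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Estimating $\A^T\B$ from sketches built with the same $h$ and $k$}
\label{alg:estimate}
\begin{algorithmic}[1]
\State Let $\T=\I_\A\cap\I_\B$.
\State Set the weight $X_i=1/\min(1,\,a_i\tau_\A,\,b_i\tau_\B)$ for $i\in\T$, and $X_i=0$ for $i\notin\T$.
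\State \Return $\W=\sum_{i\in\T}X_i\,\A_i\B_i^T$.
\end{algorithmic}
\end{algorithm}

By construction $|\I_\A|\leq k$, with equality when $\A$ has at least $k$ non-zero rows, and in particular when $\tau_\A<\infty$. The accuracy claim rests on the following bound, which is Theorem 4 of \citet{DFLM}.

\begin{theorem}
\label{thm:variance}
For every integer $k\geq2$, we have $\E[\W]=\A^T\B$ and
\[
\E\left[\|\W-\A^T\B\|_F^2\right]\leq\frac{2}{k-1}\|\A\|_F^2\|\B\|_F^2.
\]
\end{theorem}

We need two facts about the weights, both valid for all $\A$, $\B$, and $k\geq2$. Appendix~\ref{app:proofs} proves the first and then deduces the second from it using \eqref{eq:idea}.

\begin{lemma}
\label{lem:product}
If $J\subseteq\N$ and $|J|\leq k$, then $\E\left[\prod_{i\in J}X_i\right]=1$.
\end{lemma}

\begin{lemma}
\label{lem:square}
If $i\in\N$, then $(k-1)\Var(X_i)\leq\|\A\|_F^2/a_i+\|\B\|_F^2/b_i$.
\end{lemma}

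\begin{proof}[Proof of Theorem~\ref{thm:variance}]
We have $\W-\A^T\B=\sum_{i\in\N}(X_i-1)\A_i\B_i^T$. By Lemma~\ref{lem:product} with $|J|=1$ and $|J|=2$, the coefficients $X_i-1$ have mean zero and are pairwise uncorrelated. Hence $\E[\W]=\A^T\B$, and the cross terms in the squared norm have mean zero. Lemma~\ref{lem:square} now gives
\[
\E\left[\|\W-\A^T\B\|_F^2\right]=\sum_{i\in\N}a_ib_i\Var(X_i)
\leq\sum_{i\in\N}\frac{b_i\|\A\|_F^2+a_i\|\B\|_F^2}{k-1}
\leq\frac{2\|\A\|_F^2\|\B\|_F^2}{k-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If either matrix is zero, then $\W$ is exact. Otherwise, apply Markov's inequality to the squared error, whose mean is at most $\delta\epsilon^2\|\A\|_F^2\|\B\|_F^2$ by Theorem~\ref{thm:variance}.
\end{proof}

\paragraph{Rounding.} \citet{DFLM} treat $\frac{2}{\delta\epsilon^2}+1$ as an integer. When it is not, their proof and ours both require rounding it up. One may round down instead by the standard device of shrinking $\W$ to $c\W$, with $c=\frac{k-1}{k+1}$. Indeed, Theorem~\ref{thm:variance} and $\|\A^T\B\|_F\leq\|\A\|_F\|\B\|_F$ give
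\[
\E\left[\|c\W-\A^T\B\|_F^2\right]\leq\left(\frac{2c^2}{k-1}+(1-c)^2\right)\|\A\|_F^2\|\B\|_F^2=\frac{2}{k+1}\|\A\|_F^2\|\B\|_F^2.
\]

\appendix
\section{Supporting Proofs}
\label{app:proofs}

The first proof is the conditioning argument of \citet{DLT}, applied to both sketches at once.

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Fix $h(j)$ for all $j\notin J$. Let $\sigma_\A$ be entry $k+1-|J|$ of the sorted list of ranks of the rows of $\A$ outside $J$. If all ranks in $J$ are below $\sigma_\A$, inserting them moves $\sigma_\A$ to position $k+1$. If all are below $\tau_\A$, deleting them from the full list moves $\tau_\A$ to position $k+1-|J|$. Either condition thus forces $\tau_\A=\sigma_\A$, so the two are equivalent. Define $\sigma_\B$ likewise.

It follows that $J\subseteq\T$ exactly when
\[
h(i)<q_i:=\min(1,\,a_i\sigma_\A,\,b_i\sigma_\B)\qquad\text{for all } i\in J.
\]
The $q_i$ are fixed positive numbers, so this event has probability $\prod_{i\in J}q_i$. The product $\prod_{i\in J}X_i$ equals $1/\prod_{i\in J}q_i$ on this event and $0$ off it. Its mean is therefore $1$.
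\end{proof}

The second proof replaces Steps 1--3 of Section~\ref{sec:existing}.

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Let $Y_j=1/(a_j\tau_\A)$ for $j\in\I_\A$ and $Y_j=0$ otherwise. Define $Z_j$ from $\B$ in the same way. The weight $X_i$ always equals one of $0,1,Y_i,Z_i$, and it has mean $1$, so
\[
\Var(X_i)=\E[X_i^2-X_i]\leq\E[Y_i^2]+\E[Z_i^2].
\]
If $Y_i\neq0$, then $\tau_\A$ is finite, and $\I_\A$ consists of $i$ and exactly $k-1$ other indices $j$, each with $a_jY_j=1/\tau_\A=a_iY_i$. Hence
\begin{equation}
\label{eq:count}
(k-1)\,a_iY_i^2=\sum_{j\neq i}a_j\,Y_iY_j,
\end{equation}
which also holds when $Y_i=0$.

For the pair of matrices $(\A,\A)$, Algorithm~\ref{alg:estimate} gives each $j\in\I_\A$ the weight $\max(1,Y_j)\geq Y_j$. So Lemma~\ref{lem:product}, applied to that pair, shows that $\E[Y_iY_j]\leq1$ whenever $j\neq i$ and $a_j>0$. Taking expectations in \eqref{eq:count} gives $(k-1)\E[Y_i^2]\leq\|\A\|_F^2/a_i$. By symmetry, $(k-1)\E[Z_i^2]\leq\|\B\|_F^2/b_i$, and adding the two bounds proves the lemma.
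\end{proof}

\end{document}
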